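\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ceiling}[1]{\lceil #1\rceil}

\begin{document}

\title{A Short Proof of Sublinear Time Makespan Approximation\\ via Weighted Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ jobs are to be placed on $m$ identical machines, and that jobs can be sampled with probability proportional to their processing times. Fu, Huo and Zhao showed that a $(1+\epsilon)$-approximation of the optimal makespan, together with a sketch schedule, can be found with constant success probability in $\tilde O(\frac{m^5}{\epsilon^4}\sqrt n)$ time, plus the time of an approximation scheme on $\ceiling{m/\epsilon}$ jobs. They use one algorithm when $n$ is known and another when it is not.

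We give a short, self-contained proof of both results with a single algorithm, which collects the large jobs and estimates only the total processing time. The analysis needs nothing beyond first and second moments and the Cauchy--Schwarz inequality. It also lowers the first term of the running time to $\tilde O(\frac{\sqrt n+m}{\epsilon}+\frac1{\epsilon^2})$, or to $\tilde O(\frac{m}{\epsilon}\sqrt n+\frac{m^3}{\epsilon^3})$ if the sketch schedule must have the original tabular format. As in the original, the time bounds for unknown $n$ hold with constant probability.
\end{abstract}
\textbf{keywords:} sublinear time algorithms, makespan, weighted sampling, capture--recapture

\section{Introduction}

An instance $I$ of makespan minimization consists of jobs $1,\dots,n$ with processing times $p_j>0$, and $m$ identical machines. A schedule assigns each job to one machine. The load of a machine is the total processing time assigned to it, and the makespan is the largest load. For a set $J$ of jobs, let $p(J)=\sum_{j\in J}p_j$ and let $\OPT(J)$ be the least makespan of a schedule of $J$. Clearly $\OPT(J)\ge p(J)/m$. We write $P=p(I)$ and $\OPT=\OPT(I)$.

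The aim is to approximate $\OPT$ in time sublinear in $n$. Uniform samples cannot do this, since they are likely to miss a single very long job. The input is therefore accessed as follows.

\begin{definition}
Under {\bf weighted random sampling}, each sample is the pair $(j,p_j)$ with probability $p_j/P$, independently of all other samples. An algorithm is {\it non-adaptive} if it draws all its samples in one round whose size is fixed in advance.
\end{definition}

A sample or an arithmetic operation takes unit time, and a label or a number takes unit space. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$ and $1/\epsilon$.

\subsection{Related work}

\citet{Graham69} observed that it is enough to schedule the longest jobs well and add the others greedily. Approximation schemes for arbitrary $m$ were given by \citet{HS87} and \citet{JKV20}, among others. \citet{BBS09} applied weighted sampling to bin packing, and showed how to output a small template from which a packing can be built later.

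The results we reprove are Theorems 1 and 2 of \citet{FHZ26}, and theirs is the only proof we know. It divides the processing times into geometric intervals and estimates the number of jobs in each interval that receives enough samples, by direct counting for some intervals and by a birthday test for the others. Unknown $n$ calls for a second algorithm, and the two analyses take nineteen lemmas.

When $m=1$ the problem is to estimate $P$, so every proof must contain a sum estimator. The first one in this model is due to \citet{MPX07}. \citet{BT22} use $O(\sqrt n/\epsilon)$ samples when $n$ is known. For unknown $n$ they use $O(\sqrt n/\epsilon+\log n/\epsilon^2)$ samples, by means of bucketing and rejection sampling. \citet{BMP26} obtain instance-dependent bounds with a three-phase algorithm.

The estimator we use is SumApprox of \citet{BPP18}, a weighted form of the capture--recapture method of \citet{Schnabel38} and \citet{Goodman53}. Bressan et al.\ prove its accuracy with Freedman's martingale inequality. A separate concentration argument, with two cases according to whether a heavy element exists, gives an instance-dependent sample bound that is $O(\sqrt n/\epsilon^3)$ in the worst case.

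\subsection{New contribution}

The proof is short for two reasons. First, the interval counts are unnecessary. By Graham's observation, it suffices to know the large jobs, which weighted sampling finds quickly, and an estimate of $P$. Second, SumApprox has a much shorter analysis. Its accuracy follows from the second moment of the martingale of \citet{BPP18}, and its running time then follows from its unbiasedness by Cauchy--Schwarz. We have not seen this last argument (Lemma~\ref{lem:time}) elsewhere. No result of the papers above is used without proof.

Fix an approximation scheme $\mathcal A$, and let $A(k,m,\alpha)$ be the time it needs to find a $(1+\alpha)$-approximate schedule of at most $k$ jobs on $m$ machines. Throughout, $0<\epsilon\le1$, and $\gamma\in(0,\frac1{12}]$ is an arbitrary fixed constant that controls the failure probability. Hidden constants depend only on $\gamma$.

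\begin{theorem}\label{thm:known}
If $n$ is known, there is a non-adaptive weighted sampling algorithm with running time
\begin{equation}\label{eq:time}
\tilde O\left(\frac{\sqrt n+m}{\epsilon}+\frac1{\epsilon^2}\right)+A(\ceiling{m/\epsilon},m,\epsilon)
\end{equation}
that outputs a number $T$ and a sketch schedule occupying $O(m/\epsilon)$ space. With probability at least $1-3\gamma$, we have $\OPT\le T\le(1+\epsilon)\OPT$, and one pass over the jobs turns the sketch schedule into a schedule of $I$ with makespan at most $T$.
\end{theorem}

\begin{theorem}\label{thm:unknown}
If $n$ is unknown, there is an adaptive weighted sampling algorithm that, with probability at least $1-3\gamma$, stops within time \eqref{eq:time} and outputs a number $T$ and a sketch schedule with all the properties in Theorem~\ref{thm:known}.
\end{theorem}

The corresponding bounds of \citet{FHZ26} are $\tilde O(\frac{m^5}{\epsilon^4}\sqrt n+A(\ceiling{m/\epsilon},m,\epsilon))$ for the time, $O(\frac{m^2}{\epsilon^2}\log\frac{nm}{\epsilon})$ for the space, and $(1+3\epsilon)\OPT$ for the final schedule. Our sketch schedule serves the same purpose as theirs, but its format differs. Ours lists the machines of the large jobs and one load threshold, whereas theirs is a table of job counts by machine and interval. Theorem~\ref{thm:table} shows that such a table can also be produced within their bounds.

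Section~\ref{sec:framework} defines the sketch and derives a schedule from it. Section~\ref{sec:sketch} computes the sketch and finishes the proofs of Theorems~\ref{thm:known} and~\ref{thm:unknown}. Section~\ref{sec:table} treats the tabular format, and Section~\ref{sec:conclusions} concludes.

\section{Definitions and Framework of the Algorithm}\label{sec:framework}

\subsection{Definitions}

Let $\delta=\epsilon/3$ and $N=\ceiling{m/\delta}$. A job $j$ is {\it large} if $p_j>P/N$. There are fewer than $N$ large jobs.

\begin{definition}
A {\it sketch} of $I$ is a pair $(L,U)$, where $L$ is a set of at most $N$ jobs of $I$ containing every large job, and $P\le U\le(1+\delta)P$. A {\it sketch schedule} is a schedule of $L$ together with the threshold $U/m$.
\end{definition}

\subsection{Completing a Partial Schedule}

The rule $\mathrm{Fill}(B)$ takes the unscheduled jobs in any order and puts each on the lowest-numbered machine whose load is less than $B$. It never returns to an earlier machine, so its time is linear in the number of jobs and machines. The following lemma is a version of the argument of \citet{Graham69}, on which the Meta-Algorithm of \citet{FHZ26} also rests.

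\begin{lemma}\label{lem:fill}
Let $J$ be a set of jobs.
\begin{enumerate}
\item[(a)] Suppose that some jobs of $J$ are scheduled with makespan $C$, and that the others have processing time at most $b$. If $B\ge p(J)/m$, then $\mathrm{Fill}(B)$ completes the schedule with makespan at most $\max(C,B+b)$.
\item[(b)] Apply $\mathcal A$ with accuracy $\epsilon$ to the $\ceiling{m/\epsilon}$ longest jobs of $J$ (all of $J$, if it has fewer), and then apply $\mathrm{Fill}(p(J)/m)$. The makespan is at most $(1+\epsilon)\OPT(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) While a job is unscheduled, the loads sum to less than $p(J)\le mB$, so some load is less than $B$. A machine that receives a job ends with load less than $B+b$. Every other machine keeps a load of at most $C$.

(b) Here $C\le(1+\epsilon)\OPT(J)$. Each remaining job has processing time at most $b=\epsilon p(J)/m$, because at least $m/\epsilon$ jobs are at least as long. Apply (a), noting that $B+b=(1+\epsilon)p(J)/m\le(1+\epsilon)\OPT(J)$.
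\end{proof}

\subsection{From a Sketch to a Schedule}

\noindent{\bf Main Algorithm}

\noindent Input: $\epsilon$, $m$, and sampling access to $I$

\noindent Output: a number $T$ and a sketch schedule
\begin{enumerate}
\item Obtain $(L,U)$ as in Section~\ref{sec:sketch}.
\item Schedule $L$ as in Lemma~\ref{lem:fill}(b), and let $C$ be the makespan.
\item Return $T=\max(C,(1+\delta)U/m)$, the schedule of $L$, and the threshold $U/m$.
\end{enumerate}

\begin{proposition}\label{prop:main}
If $(L,U)$ is a sketch, then $\mathrm{Fill}(U/m)$ extends the schedule of $L$ to a schedule of $I$ with makespan at most $T$, and $\OPT\le T\le(1+\epsilon)\OPT$.
\end{proposition}

\begin{proof}
Every job outside $L$ has processing time at most $P/N\le\delta U/m$, and $U/m\ge P/m$. Lemma~\ref{lem:fill}(a) gives the first claim, and hence $\OPT\le T$. For the upper bound, $C\le(1+\epsilon)\OPT(L)\le(1+\epsilon)\OPT$ and $(1+\delta)U/m\le(1+\delta)^2P/m\le(1+\epsilon)\OPT$.
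\end{proof}

\section{Computing the Sketch in Sublinear Time}\label{sec:sketch}

\subsection{Preliminaries}\label{sec:prelim}

Let $X_1,X_2,\dots$ be an infinite sequence of sampled jobs. Call $X_t$ a {\it repeat} if it belongs to the set $\{X_1,\dots,X_{t-1}\}$. Let $W_t$ be the total processing time of this set, with each job counted once. Given the earlier samples, $X_t$ is a repeat with probability exactly $W_t/P$.

Fix an integer $r\ge1$, let $\tau$ be the index of the $r$-th repeat, and put
\[
Z=W_1+\dots+W_\tau .
\]
Note that $\tau\le n+r$, and that $Z$ is computed from $X_1,\dots,X_\tau$ without knowing $n$. The quantity $Z/r$ is the estimator of \citet{BPP18}.

\begin{lemma}\label{lem:moments}
$\E Z=rP$ and $\E(Z-rP)^2\le rP^2$.
\end{lemma}

\begin{proof}
For $1\le t\le n+r$, let $R_t$ be the indicator that $t\le\tau$ and $X_t$ is a repeat. Let $q_t=W_t/P$ if $t\le\tau$, and $q_t=0$ otherwise. Then $\sum_tR_t=r$ and $\sum_tq_t=Z/P$.

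The samples $X_1,\dots,X_{t-1}$ determine both $W_t$ and whether $t\le\tau$, so $q_t=\E[R_t\mid X_1,\dots,X_{t-1}]$. The differences $R_t-q_t$ therefore have mean zero and are pairwise uncorrelated. This gives $\E Z=rP$ and
\[
\E(r-Z/P)^2=\sum_t\E(R_t-q_t)^2=\sum_t\E[q_t(1-q_t)]\le\E Z/P=r.\qedhere
\]
\end{proof}

A long run forces either $Z$ to be large or many sampled jobs to be very short. Both are unlikely, and the next proof deals with them together.

\begin{lemma}\label{lem:time}
For every integer $s\ge2r$, we have $\Pr(\tau>2s)\le2\sqrt{nr}/s$.
\end{lemma}

\begin{proof}
Let $Y=\sum_{t=1}^s1/p_{X_t}$. Each term has mean $\sum_j\frac{p_j}{P}\cdot\frac1{p_j}=n/P$, so $\E Y=sn/P$.

Suppose that $\tau>2s$, and let $D=\{X_1,\dots,X_s\}$. Then $|D|\ge s-r\ge s/2$, and $W_t\ge p(D)$ for $s<t\le2s$. By Cauchy--Schwarz,
\[
ZY\ \ge\ s\sum_{j\in D}p_j\sum_{j\in D}\frac1{p_j}\ \ge\ s|D|^2\ \ge\ \frac{s^3}4 .
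\]
Markov's inequality, Cauchy--Schwarz again and Lemma~\ref{lem:moments} now give
\[
\Pr(\tau>2s)\ \le\ \frac{2\,\E\sqrt{ZY}}{s^{3/2}}\ \le\ \frac{2\sqrt{\E Z\cdot\E Y}}{s^{3/2}}\ =\ \frac{2\sqrt{nr}}{s}.\qedhere
\]
\end{proof}

\subsection{Finding a Sketch When \texorpdfstring{$n$}{n} is Known}

\noindent{\bf Sketch-Algorithm}

\noindent Input: $\delta$, $m$, and sampling access to $I$

\noindent Output: a pair $(L,U)$
\begin{enumerate}
\item Draw $K=\ceiling{N\ln(N/\gamma)}$ samples. Let $L$ consist of the $N$ longest distinct jobs among them (all of them, if there are fewer).
\item Let $r=\ceiling{9/(\gamma\delta^2)}$. Draw a new sequence $X_1,X_2,\dots$ up to its $r$-th repeat, compute $Z$, and let $U=Z/((1-\delta/3)r)$.
\end{enumerate}

Put $s=2r+\ceiling{2\sqrt{nr}/\gamma}$ and
\[
Q=K+2s=O\left(\frac{\sqrt n}{\epsilon}+\frac1{\epsilon^2}+\frac m\epsilon\log\frac m\epsilon\right).
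\]

\begin{lemma}\label{lem:sketch}
With probability at least $1-\gamma$, the set $L$ contains every large job. With probability at least $1-2\gamma$, Step 2 uses at most $2s$ samples and $P\le U\le(1+\delta)P$.
\end{lemma}

\begin{proof}
A large job that is sampled is kept in $L$, since there are fewer than $N$ large jobs. Some large job goes unsampled with probability at most $N(1-1/N)^K\le\gamma$.

Lemma~\ref{lem:time} gives $\Pr(\tau>2s)\le\gamma$. By Lemma~\ref{lem:moments} and Chebyshev's inequality, $|Z-rP|\le\delta rP/3$ except with probability at most $9/(\delta^2r)\le\gamma$. When this holds, $1\le U/P\le\frac{1+\delta/3}{1-\delta/3}\le1+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Draw $Q$ samples in one round. Run the Main Algorithm on them, and report failure if they run out. By Lemma~\ref{lem:sketch}, with probability at least $1-3\gamma$ they suffice and $(L,U)$ is a sketch. Proposition~\ref{prop:main} then gives the claims about $T$ and the schedule. The sketch schedule takes $O(N)=O(m/\epsilon)$ space.

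Selecting $L$ by sorting, detecting repeats with a balanced search tree, and running Fill on $L$ take $O(Q\log Q)$ time. The only other cost is one call to $\mathcal A$, which gives \eqref{eq:time}.
\end{proof}

\subsection{Finding a Sketch When \texorpdfstring{$n$}{n} is Unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The preceding proof uses $n$ only to compute $Q$. Run the same algorithm, drawing each sample when it is needed. By Lemma~\ref{lem:sketch}, with probability at least $1-3\gamma$ it obtains a sketch within $Q$ samples. The rest of the proof is unchanged.
\end{proof}

\begin{remark}
In both theorems, any failure probability $\gamma'\le\frac12$ can be reached with $O(\log(1/\gamma'))$ times as many samples, by the usual median trick. Run Step 1 with $\gamma=\gamma'/2$. Run $\Theta(\log(1/\gamma'))$ independent copies of Step 2 with $\gamma=\frac1{16}$ in lockstep until at least half have stopped, and take the median of their outputs. Each copy is inaccurate or exceeds $2s$ samples with probability at most $\frac18$. By a Chernoff bound, fewer than a quarter do so, except with probability $\gamma'/2$. In that case the process ends within $2s$ rounds and most of the stopped copies are accurate, so the median is accurate.
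\end{remark}

\section{Application to Sketch Schedules in Tabular Form}\label{sec:table}

In \citet{FHZ26}, processing times are grouped into geometric intervals $I_k=(\tilde p_{k+1},\tilde p_k]$. A sketch instance $\tilde I$ has $\tilde n_k$ jobs of processing time $\tilde p_k$, where $\tilde n_k$ estimates the number $n_k$ of jobs in $I_k$. A sketch schedule is a table whose entry $\tilde n_{i,k}$ says how many of these go to machine $i$. To obtain a schedule of $I$, view this entry as $\tilde n_{i,k}$ slots on machine $i$. Each job takes a free slot of its interval if there is one, and goes to an arbitrary machine otherwise.

Once $P$ has been estimated, such a table can be read off from sample frequencies. We bound the total error of the counts, since a bound for each interval is not needed.

\begin{theorem}\label{thm:table}
There is a weighted sampling algorithm that, with probability at least $1-5\gamma$, stops within time $\tilde O(\frac m\epsilon\sqrt n+\frac{m^3}{\epsilon^3})+A(\ceiling{m/\epsilon},m,\epsilon)$ and outputs a table of size $O(\frac{m^2}{\epsilon}\log\frac{nm}{\epsilon})$ that yields a schedule with makespan at most $(1+3\epsilon)\OPT$. The algorithm does not need $n$, and it can be made non-adaptive if $n$ is known.
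\end{theorem}

\noindent{\bf Table-Algorithm} (with $\eta=\epsilon/(15m)$)
\begin{enumerate}
\item Compute $U$ by Step 2 of the Sketch-Algorithm, with $\eta$ in place of $\delta$. Let $\tilde p_k=U(1-\eta)^{k-1}$.
\item Draw $K_1=\ceiling{1/(\gamma\eta)}$ samples, and let $a$ be their shortest processing time. Let $d\ge1$ be the least index with $\tilde p_{d+1}<a$.
\item Draw $K_2=\ceiling{d/(\gamma\eta)^2}$ samples. For $k\le d$, let $f_k$ be the fraction of them in $I_k$, and let $\tilde n_k$ be an integer nearest to $Uf_k/\tilde p_k$.
\item Schedule $\tilde I$ as in Lemma~\ref{lem:fill}(b), and return the resulting $m\times d$ table.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Let $P_k$ be the total processing time of the jobs in $I_k$. All sums are over $k\le d$. Statement (i) below fails with probability at most $2\gamma$, and each of the others with probability at most $\gamma$.
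\begin{enumerate}
\item[(i)] {\it Step 1 uses $O(\sqrt n/\eta+1/\eta^2)$ samples, and $P\le U\le(1+\eta)P$.} This is Lemma~\ref{lem:sketch}.
\item[(ii)] {\it The jobs shorter than $a$ have total processing time at most $\eta P$.} Their expected share of $P$ is the probability that one further sample is shorter than all $K_1$ samples. By symmetry this is at most $1/(K_1+1)\le\gamma\eta$. Apply Markov's inequality.
\item[(iii)] {\it $a\ge\gamma P/(nK_1)$.} Each of the $K_1$ samples is below this value with probability at most $\gamma/K_1$.
\item[(iv)] {\it $\sum_k|f_k-P_k/P|\le\eta$.} Given Steps 1 and 2, $f_k$ has mean $P_k/P$ and variance at most $P_k/(PK_2)$. The sum thus has mean at most $\sum_k\sqrt{P_k/(PK_2)}\le\sqrt{d/K_2}\le\gamma\eta$. Apply Markov's inequality.
\end{enumerate}

Assume (i)--(iv). Since $P_k\le n_k\tilde p_k\le P_k/(1-\eta)\le(1+2\eta)P_k$,
\[
\sum_k|Uf_k-n_k\tilde p_k|\le(U-P)+\sum_k|Pf_k-P_k|+\sum_k(n_k\tilde p_k-P_k)\le4\eta P .
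\]
Rounding to a nearest integer at most doubles the distance to the integer $n_k$, so $\sum_k|\tilde n_k-n_k|\tilde p_k\le8\eta P$. Hence $\tilde I$ arises from $I$ by deleting jobs, lengthening jobs by at most $2\eta P$ in total, and adding jobs of total processing time at most $8\eta P$. It follows that $\OPT(\tilde I)\le\OPT+10\eta P$.

No job is longer than $\tilde p_1=U$, so by (ii) the jobs left without a slot have total processing time at most $8\eta P+\eta P$. Every other job is at most as long as its slot. By Lemma~\ref{lem:fill}(b), the makespan is at most
\[
(1+\epsilon)(\OPT+10\eta P)+9\eta P\le(1+\epsilon)\OPT+29\eta P\le(1+3\epsilon)\OPT .
\]

By (i) and (iii), $d\le1+\eta^{-1}\ln(2nK_1/\gamma)=O(\frac m\epsilon\log\frac{nm}\epsilon)$. This bounds the table size and gives $K_2=\tilde O(m^3/\epsilon^3)$. In Step 4, Fill places equal jobs in batches, each computed by one division. Each batch exhausts an interval or brings a machine up to the threshold, so there are at most $m+d$ batches. The time bound follows. Finally, the sample bounds depend only on $n,m,\epsilon,\gamma$, so for known $n$ all samples can be drawn in one round.
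\end{proof}

Running the Table-Algorithm alongside the Main Algorithm gives both theorems of \citet{FHZ26} with the sketch schedule in its original format.

\section{Conclusions}\label{sec:conclusions}

Approximating the makespan from weighted samples reduces to collecting the large jobs and estimating one sum. Sampling until a fixed number of repeats estimates that sum whether or not $n$ is known, and two moment computations bound its error and its cost. As a by-product, Lemmas~\ref{lem:moments} and~\ref{lem:time} show that, with constant probability, the estimator of \citet{BPP18} reaches relative error $\epsilon$ within $O(\sqrt n/\epsilon+1/\epsilon^2)$ samples, without knowledge of $n$.

\end{document}
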